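# A Note on Whitney's Theorem for Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two hypergraphs with terminals are dual if the minimal $st$-hypercuts of one are the minimal $st$-hyperpaths of the other. By Whitney's theorem, a graph in which every edge lies on an $st$-path has a dual exactly when it is $st$-planar. We prove that the existence of a dual of a hypergraph is $\Sigma_2^p$-complete, and that self-dual hypergraphs of rank three can force any graph as a minor of the incidence graph. Planarity survives locally: if a hypergraph has a dual, then for every positive length function its shortest $st$-hyperpaths are those of an $st$-planar hypergraph. We also show that recognizing $st$-hyperpath matrices and $st$-hypercut matrices is NP-complete.

## 1 Introduction

Throughout, $H=(V,\mathcal E)$ is a finite undirected hypergraph, possibly with parallel hyperedges, and $s,t\in V$ are distinct terminals. An *$st$-hyperpath* is a sequence of distinct hyperedges in which the first contains $s$, the last contains $t$, and consecutive ones meet. A set $X\subseteq\mathcal E$ *connects* if it contains an $st$-hyperpath; we assume that $\mathcal E$ connects. A set $Y\subseteq \mathcal E$ is an *$st$-hypercut* if $\mathcal E\setminus Y$ does not connect. In an inclusionwise minimal $st$-hyperpath, only consecutive hyperedges meet, only the first contains $s$, and only the last contains $t$. Its order is therefore unique, and we identify it with its set of hyperedges. We write $A_p$ and $A_c$ for the incidence matrices of the minimal $st$-hyperpaths and the minimal $st$-hypercuts.

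Two hypergraphs whose hyperedges carry the same labels are *equivalent* if they have the same matrix $A_p$. A hypergraph $H^*$ with terminals $s^*,t^*$ and one hyperedge $e^*$ for each $e\in\mathcal E$ is a *dual* of $H$ if $Y$ is an $st$-hypercut exactly when $\{e^*: e\in Y\}$ connects $s^*$ and $t^*$. This relation is symmetric. We call $H$ *self-dual* if a relabeling of its hyperedges is a dual of $H$. The *rank* of $H$ is the largest size of a hyperedge. The *incidence graph* joins every hyperedge to its nodes, and $H$ is *$st$-planar* if its incidence graph, together with an edge $st$, is planar.

As an example, take the hyperedges
$$e_1=\{s,u\},\quad e_2=\{u,v,w\},\quad e_3=\{v,t\},\quad e_4=\{s,x\},\quad e_5=e_6=\{w,x,t\}. \tag{1}$$
Then
$$A_p=\begin{pmatrix}1&1&1&0&0&0\\1&1&0&0&1&0\\1&1&0&0&0&1\\0&0&0&1&1&0\\0&0&0&1&0&1\end{pmatrix},\qquad A_c=\begin{pmatrix}0&0&1&0&1&1\\1&0&0&0&1&1\\0&1&0&0&1&1\\1&0&0&1&0&0\\0&1&0&1&0&0\end{pmatrix}.$$
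Exchanging $e_1$ with $e_5$ and $e_2$ with $e_6$ turns one matrix into the other, so this hypergraph is self-dual.

Borndörfer and Karbstein [2] proved Menger's theorem with the roles of hyperpaths and hypercuts interchanged. They observed that $A_p$ and $A_c$ form a blocking pair of ideal matrices, and showed by an example that such matrices need not come from graphs. We ask when the two roles can literally be interchanged, i.e., when the hypercut matrix of one hypergraph is the hyperpath matrix of another. For graphs the answer is classical ([17], in two-terminal form by [9]).

**Proposition 1 (Whitney's Theorem).** *A graph in which every edge lies on an $st$-path has a dual graph if and only if it is $st$-planar.*

One direction is known to hold for hypergraphs.

**Proposition 2.** *Every $st$-planar hypergraph has a dual.*

The dual is the usual planar dual hypergraph (see [8]). Its nodes are the faces of the embedding, $s^*$ and $t^*$ are the faces along $st$, and $e^*$ consists of the faces around $e$. The claim follows from the duality of cuts and cycles in the incidence graph. It includes the theorem that the game of Hex always has exactly one winner [5].

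The closest work on the converse that we know is that of Matuschke and Peis [11]. They characterize the $st$-planar graphs among the planar graphs by a lattice structure on the $st$-paths. Delépine et al. [4] study when a Hex-like game on a single graph can end in a draw. The closest complexity result is Bienstock's [1], by which it is NP-hard to decide whether a given hyperedge lies on a minimal $st$-hyperpath. Section 2 shows that the converse of Proposition 2 fails, and that no efficiently checkable criterion can replace it unless NP = coNP. Section 3 proves the converse for shortest hyperpaths. Section 4 treats the recognition of $A_p$ and $A_c$.

## 2 The Failure of Whitney's Theorem

We first show that duality is compatible with arbitrarily complicated topology.

**Theorem 3.** *For every nonempty simple graph $\Gamma$ with $n$ vertices and $m$ edges there is a self-dual hypergraph $H$ of rank three with $5n+9m+1$ hyperedges such that $\Gamma$ is a minor of the incidence graph of every hypergraph equivalent to $H$.*

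Hence no fixed surface accommodates all dual pairs, even up to equivalence. Cubic expanders $\Gamma$ give self-dual hypergraphs for which every equivalent hypergraph has an incidence graph of treewidth linear in $|\mathcal E|$. Our main result rules out other kinds of characterization as well.

**Theorem 4.** *Deciding whether a hypergraph, given by its list of hyperedges and its terminals, has a dual is $\Sigma_2^p$-complete.*

Unless NP = coNP, there is thus no polynomially checkable certificate for having a dual, as an embedding is for graphs. Nor is there one for not having a dual, as a Kuratowski subgraph is for graphs.

To prove these theorems we pass to intersection graphs. A *network* $(G,A,B)$ consists of a graph $G$ on a set $R$ and two terminal sets $A,B\subseteq R$. It *computes* the monotone Boolean function $f$ for which $f(X)=1$ if and only if $G[X]$ contains a path from $A$ to $B$. A single vertex of $A\cap B$ counts as a path. Every minimal set with $f(X)=1$ induces a path that meets $A$ only in its first vertex and $B$ only in its last.

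A hypergraph gives a network: $G$ is the intersection graph of the hyperedges, and $A$ and $B$ consist of the hyperedges containing $s$ and $t$. Every network arises in this way, with $s$, $t$ and the edges of $G$ as nodes. A hypergraph computing $f$ has a dual if and only if some network computes the *dual function* $f^d(X)=1-f(R\setminus X)$.

We write conjunctions as products. For monotone functions $f,g$ on $R$ and four new variables $a,b,c,d$, define the *switch*
$$\langle f,g\rangle = ad\vee bc\vee ab\,f\vee cd\,g .$$
This is a monotone variant of a multiplexer. Its value on $X$ is that of $f$ if $X\cap\{a,b,c,d\}=\{a,b\}$, and that of $g$ if this intersection is $\{c,d\}$. In all other cases the intersection alone determines the value.

**Proposition 5.** *Let $f$ and $g$ be nonconstant monotone functions on $R$.*

*(i) $\langle f,g\rangle^d=ac\vee bd\vee cd\,f^d\vee ab\,g^d$. This is $\langle f^d,g^d\rangle$ with $a,b,c,d$ renamed $c,d,b,a$.*

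*(ii) Let $(G,A,B)$ compute $f$ and let $(G,A',B')$ compute $g$. Add the vertices $a,b,c,d$ and the edges $ad$, $bc$ to $G$, and join $a,b,c,d$ to all of $A,B,A',B'$, respectively. With terminal sets $\{a,c\}$ and $\{b,d\}$, the resulting graph computes $\langle f,g\rangle$.*

*(iii) Let $(G,S,T)$ compute $\langle f,g\rangle$. Then $ad$ and $bc$ are edges of $G$. One of $\{a,c\}$, $\{b,d\}$ lies in $S\setminus T$ and the other in $T\setminus S$. If $N(x)$ denotes the set of neighbors of $x$ in $R$, then $(G[R],N(a),N(b))$ computes $f$ and $(G[R],N(c),N(d))$ computes $g$.*

**Proof.** (i) If $Y\cap\{a,b,c,d\}$ is $\{c,d\}$ or $\{a,b\}$, the complement of $Y$ selects $f$ or $g$, respectively. If $Y$ contains $\{a,c\}$ or $\{b,d\}$, the switch is $0$ on the complement. In all remaining cases the complement contains $\{a,d\}$ or $\{b,c\}$.

(ii) Every minimal set of the switch contains a path between the terminal sets. Conversely, a minimal such path has its interior in $R$. Either its ends are $a,d$ or $c,b$, or its interior is an $A$–$B$ path between $a$ and $b$, or its interior is an $A'$–$B'$ path between $c$ and $d$.

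(iii) The minimal sets of the switch are $\{a,d\}$, $\{b,c\}$, the sets $\{a,b\}\cup P$ with $P$ minimal for $f$, and the sets $\{c,d\}\cup Q$ with $Q$ minimal for $g$. So $ad$ and $bc$ are edges, each with one end in $S\setminus T$ and the other in $T\setminus S$. The set $S$ contains neither both of $a,b$ nor both of $c,d$. This gives the claim on $S$ and $T$.

Consequently $\{a,b\}\cup P$ induces a path with ends $a$ and $b$, and $P$ joins $N(a)$ to $N(b)$. Conversely, if $X\subseteq R$ joins $N(a)$ to $N(b)$, then the switch is $1$ on $X\cup\{a,b\}$, so $f(X)=1$. The same argument applies to $g$. □

**Proof of Theorem 3.** Go through the vertices of $\Gamma$ and write down each vertex, followed by the edges incident with it. This gives a word $z_1\dots z_k$ with $k=n+2m$, in which every vertex occurs once and every edge twice. For $i=1,\dots,k$, the hypergraph $H$ has four hyperedges of *level* $i$:
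$$a_i=\{s_i,p_i,s_{i+1}\},\quad b_i=\{t_i,q_i,t_{i+1}\},\quad c_i=\{s_i,q_i,x_{z_i}\},\quad d_i=\{t_i,p_i,y_i\}.$$
It also has $e_0=\{s_{k+1},t_{k+1}\}$ and, for each vertex or edge $z$ of $\Gamma$, a hyperedge $z=\{x_z\}\cup\{y_i: z_i=z\}$. The terminals are $s_1$ and $t_1$. The rank and the number of hyperedges are as stated.

Put $f_{k+1}=e_0$ and $f_i=\langle f_{i+1},z_i\rangle$, using the switch variables $a_i,b_i,c_i,d_i$. Let $R_i$ be the set of hyperedges that remain after deleting the levels below $i$. We claim that $R_i$, with terminals $s_i$ and $t_i$, computes $f_i$. This is clear for $i=k+1$.

For $i\le k$, the hyperedges $a_i$ and $b_i$ meet exactly those members of $R_{i+1}$ that contain $s_{i+1}$ and $t_{i+1}$, respectively. The only member of $R_{i+1}$ that meets $d_i$ is $z_i$, and it also meets $c_i$. So the neighborhoods of $c_i$ and $d_i$ in $R_{i+1}$, as terminal sets, compute $z_i$. The claim follows from Proposition 5(ii), because the additional adjacencies $a_ic_i$ and $b_id_i$ lie inside the terminal sets. Thus $H$ computes $f_1$. A single variable is its own dual function, so $H$ is self-dual by Proposition 5(i).

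Now take any hypergraph equivalent to $H$, with network $(G,S_1,T_1)$, and apply Proposition 5(iii) for $i=1,\dots,k$ in turn. We obtain names $\{\alpha_i,\beta_i\}=\{a_i,b_i\}$ and $\{\gamma_i,\delta_i\}=\{c_i,d_i\}$ such that $\alpha_i,\gamma_i\in S_i$ and $\beta_i,\delta_i\in T_i$. Here $S_{i+1}$ and $T_{i+1}$ are the neighborhoods of $\alpha_i$ and $\beta_i$ in $R_{i+1}$, and $(G[R_i],S_i,T_i)$ computes $f_i$. The following properties hold.

1. For $i>1$, both $\alpha_i$ and $\gamma_i$ meet $\alpha_{i-1}$. For all $i$, $\delta_i$ meets $\alpha_i$, $\gamma_i$ meets $\beta_i$, and both $\gamma_i$ and $\delta_i$ meet $z_i$.

2. The hyperedge $\alpha_i$ meets no hyperedge of level $j\ge i+2$. Indeed, such a hyperedge lies in a minimal set of $f_{i+1}$ together with $\alpha_{i+1}$, and this set has only one member in $S_{i+1}$.

3. Some $\varepsilon_i\in\{\gamma_i,\delta_i\}$ meets no hyperedge of level $j>i$. Indeed, the hyperedges of these levels and $e_0$ induce a connected subgraph of $G$, since $\alpha_{i+1},\dots,\alpha_k,e_0,\beta_k,\dots,\beta_{i+1}$ is a path to which all the others are attached. This subgraph does not contain $z_i$. As the neighborhoods of $\gamma_i$ and $\delta_i$ compute $z_i$, it cannot meet both.

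Let a vertex of $\Gamma$ stand at position $l$ of the word, and its edges at positions $l+1,\dots,r$. Its branch set in the incidence graph consists of $\alpha_l$ and, for each $i=l+1,\dots,r$, the hyperedges $\alpha_i$, $\varepsilon_i$ and three nodes *of index $i$*. These are a node of $\alpha_{i-1}\cap\alpha_i$, a node of $\varepsilon_i\cap(\alpha_{i-1}\cup\alpha_i)$, and a node of $\varepsilon_i\cap z_i$. They exist by Property 1, and the branch set is connected.

Every node of index $i$ lies in $\alpha_i\cup\varepsilon_i$, and indices that belong to different vertices differ by at least two. By Properties 2 and 3 the branch sets are disjoint. Finally, for each edge $z$ of $\Gamma$ the hyperedge $z$ is adjacent to the branch sets of both ends. Hence $\Gamma$ is a minor. □

**Proof of Theorem 4.** The problem lies in $\Sigma_2^p$: guess a network on $\mathcal E$, and compare it with $H$ on all subsets.

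We reduce from the following $\Sigma_2^p$-complete problem [14, 18]. Given a formula $\varphi$ in conjunctive normal form, with nonempty clauses and variables $\xi_1,\dots,\xi_n$, and a number $m$ with $1\le m\le n$, is there an assignment $\eta$ to $\xi_1,\dots,\xi_m$ that has no extension satisfying $\varphi$? We define a function $h$ such that a network for $h^d$ can always be constructed, while a network for $h$ exists exactly if there is such an $\eta$.

*The core.* Let $R_0$ consist of the following elements:

- $r_1,r_2,r_3$, and $v_j,w_j$ for $j\le m$;
- for each $j\le n$, an element $u_j^+$ *carrying* the literal $\xi_j$ and an element $u_j^-$ carrying $\neg\xi_j$;
- for each occurrence of a literal in a clause, an element carrying that literal.

Let $K_1,\dots,K_q$ be the sets of occurrence elements of the clauses. Let $U_j^+$ and $U_j^-$ be the sets of all elements carrying $\xi_j$ and $\neg\xi_j$. For an assignment $\theta$ to all variables, let $N_\theta$ be the set of elements that carry a false literal. Consider the sequence of layers
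$$r_1,\ v_1,\ w_1,\ \{u_1^+,u_1^-\},\ \dots,\ v_m,\ w_m,\ \{u_m^+,u_m^-\},\ K_1,\ \dots,\ K_q,\ r_3 .$$
The graph $F$ on $R_0$ has the edges $r_1r_2$ and $r_2r_3$, the edges $u_j^+u_j^-$ for $j\le m$, and all edges between consecutive layers except those at the vertices $w_j$. The graph $F_\eta$ arises from $F$ by joining each $w_j$ to $v_j$ and to the one of $u_j^+,u_j^-$ whose literal is true under $\eta$. A path from $r_1$ to $r_3$ that avoids $r_2$ must cross all layers. Hence
$$F_\eta-r_2-N_\theta \text{ has an } r_1\text{–}r_3\text{ path}\iff \theta \text{ extends }\eta\text{ and satisfies }\varphi. \tag{2}$$

*The function $h$.* For a monotone function $p$ on $R_0$, put $\Phi_{n+1}(p)=p$ and
$$\Phi_j(p)=\Big\langle\, \Phi_{j+1}(p)\vee\bigvee U_j^-,\ \ \Phi_{j+1}(p)\vee\bigvee U_j^+\Big\rangle,\qquad j=n,\dots,1,$$
with new variables $a_j,b_j,c_j,d_j$. Let $I_\theta$ consist of $a_j,b_j$ for the variables $\xi_j$ that are true under $\theta$, and of $c_j,d_j$ for those that are false. Evaluating the switches in the order $j=1,\dots,n$ shows that
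$$\Phi_1(p)(I_\theta\cup X)=p(X)\qquad\text{for all }\theta\text{ and all }X\subseteq R_0\setminus N_\theta, \tag{3}$$
and that on all other sets the value of $\Phi_1(p)$ does not depend on $p$. Put $h_j=\Phi_j(r_1r_2r_3)$.

Let the *tests* $g_1,\dots,g_M$ be the functions $xy$ for the edges $xy$ of $F$, and the functions $(u_j^+u_j^-\vee v_j)\,w_j$ for $j\le m$. With new variables for each switch, define
$$h=\langle\cdots\langle\langle h_1,g_1\rangle,g_2\rangle\cdots,g_M\rangle .$$

*Step 1: a network for $h^d$ can be constructed in polynomial time.* The edgeless graph on $R_0$, with both terminal sets equal to $\{r_1,r_2,r_3\}$, computes $h_{n+1}^d$. Suppose that $(G,A,B)$ computes $h_{j+1}^d$, and that the elements of $U_i^\pm$ and $v_i$ with $i\le j$ are still isolated nonterminals. Arrange $U_j^+$ in a path ending in $u_j^+$, and $U_j^-$ in a path ending in $u_j^-$. Join $u_j^+$ and $u_j^-$ to all of $A$ and, if $j\le m$, to $v_j$.

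A path from the first vertex of $U_j^+$ to $B$ traverses all of $U_j^+$. After its last visit to $U_j^+\cup U_j^-$ it is an $A$–$B$ path of $G$. So this vertex and $B$, as terminal sets, compute $h_{j+1}^d\wedge\bigwedge U_j^+$. The same holds for $U_j^-$. Proposition 5(i) and (ii) now give a network for $h_j^d$, in which the elements with $i<j$ are still isolated nonterminals. We continue until we reach $h_1^d$.

The dual of a test $xy$ is $x\vee y$. It is computed in any graph by taking $\{x,y\}$ as both terminal sets. The dual of the $j$-th test of the second kind is $(u_j^+\vee u_j^-)v_j\vee w_j$. It is computed by the terminal sets $\{u_j^+,u_j^-,w_j\}$ and $\{v_j,w_j\}$ in any graph that has the edges $u_j^+v_j$ and $u_j^-v_j$. So $M$ further applications of Proposition 5(i) and (ii) give a network for $h^d$. Let $H$ be its hypergraph. Then $H$ has a dual if and only if some network computes $h$.

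*Step 2: if $\eta$ has no satisfying extension, then some network computes $h$.* Let $p$ be the function computed by $(F_\eta,\{r_1\},\{r_3\})$. By (2), $p$ agrees with $r_1r_2r_3$ on every set that avoids some $N_\theta$. Hence $\Phi_1(p)=h_1$. Adding a set $U$ to both terminal sets of a network replaces its function $f$ by $f\vee\bigvee U$. Therefore Proposition 5(ii) extends $F_\eta$ to a network for $h_1$.

We add the tests one at a time, again by Proposition 5(ii). A test $xy$ is computed by the terminal sets $\{x\}$ and $\{y\}$ in any graph that has the edge $xy$. Consider the test $(u_j^+u_j^-\vee v_j)w_j$, and suppose that $w_j$ is joined to $u_j^+$; the other case is symmetric. Take the terminal sets $\{u_j^-,v_j\}$ and $\{w_j\}$. The vertex $w_j$ has not been a terminal before, so its only neighbors are $v_j$ and $u_j^+$. A path between the terminal sets therefore contains $v_j$ and $w_j$, or else it contains $u_j^-$, $u_j^+$ and $w_j$. Both of these sets are themselves such paths. So the test is computed, and we arrive at a network for $h$.

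*Step 3: if a network with graph $G$ computes $h$, then some $\eta$ has no satisfying extension.* By repeated use of Proposition 5(iii), each of $h_1,g_1,\dots,g_M$ is computed by an induced subgraph of $G$ that contains $R_0$, with suitable terminal sets. In particular, every minimal set of a test induces a path in $G$. So $G$ contains $F$, and each $w_j$ is adjacent to $v_j$ and to at least one of $u_j^+,u_j^-$. This means that $G$ contains $F_\eta$ for some $\eta$.

Suppose that $\theta$ extends $\eta$ and satisfies $\varphi$. The set $P=I_\theta\cup\{r_1,r_2,r_3\}$ is a minimal set of $h_1$, so it induces a path between the terminal sets of the network for $h_1$. Since $r_1r_2$ and $r_2r_3$ are edges, $r_1$ and $r_3$ are the two neighbors of $r_2$ on this path. Replace $r_2$ by the path provided by (2). The result is a set $I_\theta\cup X$ that still joins the terminal sets, where $X\subseteq R_0\setminus N_\theta$ and $r_2\notin X$. But $h_1(I_\theta\cup X)=0$ by (3), a contradiction. □

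**Corollary 6.** *Deciding whether two given hypergraphs are dual to each other is coNP-complete.*

**Proof.** A set on which duality fails is a certificate for the answer no. For hardness, take $m=1$, let $\xi_1$ not occur in $\varphi$, and fix $\eta$. The network constructed in Step 2 contains $F_\eta$. By Steps 2 and 3 it computes $h$ if and only if $\varphi$ is unsatisfiable. □

The hypergraphs in this reduction have exponentially many minimal hyperpaths. We do not know the complexity of Theorem 4 when the matrix $A_p$ is part of the input.

## 3 A Local Version of Whitney's Theorem

The part of Whitney's theorem that does hold for all hypergraphs concerns shortest hyperpaths.

**Theorem 7 (Local Whitney Theorem for Hypergraphs).** *Let $H$ have a dual, and let $\ell:\mathcal E\to\mathbb R_{>0}$ be a length function. Then there is an $st$-planar hypergraph, with hyperedges labeled by a subset of $\mathcal E$, that has the same shortest $st$-hyperpaths as $H$ with respect to $\ell$.*

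Together with Proposition 2, this says that hypergraphs with duals and $st$-planar hypergraphs have exactly the same systems of shortest hyperpaths. The proof takes the nested hypercuts of Dijkstra's algorithm, as in [2], and uses the dual to arrange each of them on a vertical line. The idea of reading one coordinate from distances and the other from the dual is familiar from square tilings [3, 13], where planarity is the hypothesis.

**Proof.** Let $L$ be the length of a shortest $st$-hyperpath. Delete from $H$ every hyperedge that lies on no shortest $st$-hyperpath, and contract its counterpart in $H^*$. The two hypergraphs remain dual, and the shortest hyperpaths do not change.

For a remaining hyperedge $e$, let $\lambda(e)$ be the length of the part before $e$ on a shortest $st$-hyperpath through $e$. This does not depend on the hyperpath. Put $\rho(e)=\lambda(e)+\ell(e)$. Then $s\in e$ if and only if $\lambda(e)=0$, and $t\in e$ if and only if $\rho(e)=L$. Moreover,
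$$e\cap f\neq\emptyset\ \Longrightarrow\ \lambda(f)\le\rho(e). \tag{4}$$
Write $e\to f$ if $e$ meets $f$ and $\rho(e)=\lambda(f)$. The shortest $st$-hyperpaths are exactly the sequences $e_1\to\dots\to e_k$ with $\lambda(e_1)=0$ and $\rho(e_k)=L$.

Let $0=\tau_0<\dots<\tau_h=L$ be the values of $\lambda$ and $\rho$, and put
$$C_i=\{e:\lambda(e)\le\tau_{i-1},\ \rho(e)\ge\tau_i\},\qquad i=1,\dots,h.$$
By (4), each $C_i$ is an $st$-hypercut. It is minimal, because every shortest hyperpath contains exactly one of its members. So $C_i$ is a minimal $s^*t^*$-hyperpath of $H^*$, and we order it from $s^*$ to $t^*$.

Fix $i<h$. A pair $(e,f)\in C_i\times C_{i+1}$ is a *link* if $e=f$ or $e\to f$. It is a *rung* if $e=f$ or $e^*$ meets $f^*$. Two pairs $(e,f)$ and $(e',f')$ *cross* if $e'<e$ in $C_i$ and $f<f'$ in $C_{i+1}$, or if both inequalities are reversed. We need two properties.

1. *No link crosses a rung.* Let $(e,f)$ be a link and $(e',f')$ a rung with $e'<e$ and $f<f'$; the other case is symmetric. The part of $C_i$ up to $e'$ and the part of $C_{i+1}$ from $f'$ on together connect $s^*$ and $t^*$. So they form an $st$-hypercut. But some shortest hyperpath meets $C_i$ only in $e$ and $C_{i+1}$ only in $f$, and it avoids this hypercut.

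2. *If $\rho(e)=\tau_i=\lambda(f)$ and $(e,f)$ is not a link, then a rung crosses $(e,f)$.* Put $Y=(C_i\cup C_{i+1})\setminus\{e,f\}$. The hyperedges outside $Y$ form two groups: $e$ and those with $\rho\le\tau_{i-1}$, and $f$ and those with $\lambda\ge\tau_{i+1}$. By (4), and because $e\cap f=\emptyset$, no member of the first group meets a member of the second. The first group avoids $t$ and the second avoids $s$. So $Y$ is an $st$-hypercut and contains an $s^*t^*$-hyperpath.

   Call a hyperedge *low* if it precedes $e$ in $C_i$ or $f$ in $C_{i+1}$. Call it *high* if it follows $e$ in $C_i$ or $f$ in $C_{i+1}$. Every member of $Y$ is low or high, and the hyperpath starts low and ends high. Hence some low hyperedge equals or meets some high one in $H^*$. They cannot lie on opposite sides of $e$ in $C_i$, or of $f$ in $C_{i+1}$, because these hyperpaths are minimal. So they form a rung that crosses $(e,f)$.

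Now place a copy of each $C_i$, in its order, on the vertical line with abscissa $i$. Draw every link as a straight segment. Two different segments in a strip have a common interior point exactly when the pairs cross. A link $(e,e)$ is also a rung, so by Property 1 it crosses no link. Call the other links *proper*. A *knot* is a connected component of the union of the proper links without their endpoints.

We claim that $e\to f$ whenever $e$ is a left end and $f$ a right end of the same knot. Otherwise, by Property 2, a rung crosses $(e,f)$. Its segment separates $e$ from $f$ in the strip, so it meets the knot. By Property 1, the link through the meeting point must be the rung itself. This link then crosses no link, so it is the whole knot and equals $(e,f)$. This is a contradiction.

Let $H'$ have the knots, $s$ and $t$ as nodes. Its hyperedge $e$ consists of the knots that end in a copy of $e$, together with $s$ if $e\in C_1$ and $t$ if $e\in C_h$. In the drawing, join $s$ from the left to $C_1$, join $t$ from the right to $C_h$, and draw $st$ around the picture. Contract each knot, and each chain of links $(e,e)$, to a point. This shows that $H'$ is $st$-planar.

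Give a knot in the $i$-th strip the potential $\tau_i$, and give $s$ and $t$ the potentials $0$ and $L$. Every node of the hyperedge $e$ of $H'$ has potential $\lambda(e)$ or $\rho(e)$. So every $st$-hyperpath of $H'$ has length at least $L$, with equality only if it passes each of its hyperedges from $\lambda$ to $\rho$. By the claim, such a hyperpath is a sequence $e_1\to\dots\to e_k$. Conversely, every such sequence from $0$ to $L$ is a hyperpath of $H'$. □

For a graph, one length function makes all edges visible at once. This gives a proof of Proposition 1 that uses no Kuratowski subgraphs and allows the dual to be a hypergraph. It also shows that the rank in Theorem 3 cannot be lowered.

**Corollary 8.** *A graph in which every edge lies on an $st$-path has a dual hypergraph if and only if it is $st$-planar.*

**Proof.** Suppose that there is a dual, and discard isolated nodes. The graph with the edge $st$ added is 2-connected. By [10] it has an $st$-numbering, i.e., a numbering $\pi$ with $s$ first and $t$ last in which every other node has a smaller and a larger neighbor. For $\ell(uv)=|\pi(u)-\pi(v)|$ every edge lies on a shortest path.

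In the drawing above, each strip now belongs to one node $v$. Its proper links join all edges that enter $v$ to all edges that leave $v$. They cross no link $(e,e)$, so they lie in a single one of the regions into which those links cut the strip. Replacing them by a star with center $v$ gives a plane drawing of the graph and the edge $st$. The other direction is Proposition 2. □

The hypergraph $H'$ of Theorem 7 cannot in general be chosen equivalent to $H$, even if all minimal hyperpaths of $H$ are shortest. In example (1) they all have length three for $\ell=(1,1,1,2,1,1)$. Merging $w$ and $x$ gives an $st$-planar hypergraph with the same shortest hyperpaths, but with the additional minimal hyperpath $(e_4,e_2,e_3)$.

In fact, no hypergraph equivalent to (1) is $st$-planar. Up to symmetry, the rows of $A_p$ force $s\in e_1\cap e_4$ and $t\in e_3\cap e_5\cap e_6$. They force $e_2$ to meet $e_1,e_3,e_5,e_6$, and $e_4$ to meet $e_5,e_6$. Furthermore $t\notin e_2\cup e_4$ and $e_1\cap(e_5\cup e_6)=\emptyset$. Finally $e_2\cap e_4=\emptyset$, since $\{e_2,e_3,e_4\}$ does not connect. With the edge $st$ we obtain a $K_{3,3}$ minor. One side consists of $e_5$, $e_6$, and the set formed by $s$, $e_1$ and a node of $e_1\cap e_2$. The other side consists of $t$, $e_2$ and $e_4$, where $e_2$ and $e_4$ are each taken with nodes that link them to $e_5$ and $e_6$.

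## 4 A Hard Class of Ideal Matrices

Borndörfer and Karbstein check by hand that their example matrix is neither a path matrix nor a cut matrix of a graph. The corresponding test for their own class is intractable.

**Theorem 9.** *It is NP-complete to decide whether a given 0/1 matrix is the matrix $A_p$ of some hypergraph. The same holds for $A_c$.*

**Proof.** A network on the columns is a certificate. To check it we list its induced $st$-paths or its minimal $st$-separators, which can be done with polynomial delay [15, 16], and stop as soon as a set appears that is not a row.

For hardness we first consider an auxiliary problem. Given a family $\mathcal S$ of two- and three-element subsets of a set $U$, is there a graph on $U$ in which every $S\in\mathcal S$ induces a path? A pair induces a path if it is an edge, and a triple does so if exactly one of its three pairs is not an edge.

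We reduce from 1-in-3 satisfiability with three distinct unnegated variables per clause [6, 12]. Represent each variable by two elements $p,q$, and read it as true if $pq$ is not an edge. For each clause take new elements $u_1,u_2,u_3$ and the set $\{u_1,u_2,u_3\}$. If $p,q$ represent its $i$-th variable, add the sets
$$\{u_{i+1},p\},\quad \{u_i,q\},\quad \{u_i,u_{i+1},p\},\quad \{u_i,p,q\},$$
with indices modulo three. These four sets say that $u_{i+1}p$ and $u_iq$ are edges, and that each of $u_iu_{i+1}$ and $pq$ is an edge exactly when $u_ip$ is not. The pairs $u_{i+1}p$, $u_iq$, $u_ip$ occur in no other constraint. So the graph exists if and only if the formula has a solution.

Given $\mathcal S$ with $|\mathcal S|\ge3$, add elements $b_S,c_S$ for $S\in\mathcal S$ and take the rows
$$\{b_S,c_{S'}\}\ \ (S\ne S'),\qquad \{b_S,c_S,x\}\ \ (x\in U\setminus S),\qquad \{b_S,c_S\}\cup S .$$
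Suppose that these are the minimal sets of a network $(G,A,B)$. Each row of size two has one element in $A\setminus B$ and one in $B\setminus A$, and these rows form a connected bipartite graph. So, after exchanging $A$ and $B$ if necessary, all $b_S$ lie in $A$ and all $c_S$ lie in $B$. Then $\{b_S,c_S\}\cup S$ induces a path from $b_S$ to $c_S$, and $S$ induces a path.

Conversely, take a graph on $U$ in which every $S$ induces a path. Join $b_S$ to $U\setminus S$ and to one end of this path, and join $c_S$ to $U\setminus S$ and to the other end. Add the edges $b_Sc_{S'}$ for $S\neq S'$, and let $A$ and $B$ consist of all $b_S$ and all $c_S$. Every row is an $A$–$B$ path. A minimal $A$–$B$ path runs from some $b_S$ to some $c_{S'}$ with its interior in $U$. Either $S\ne S'$, or the interior meets $U\setminus S$, or the interior is all of $S$. In each case the path contains a row. This proves the claim for $A_p$.

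The minimal sets that meet all rows are the set of all $b_S$, the set of all $c_S$, and the sets
$$\{b_{S'},c_{S'}:S'\neq S\}\cup(U\setminus S)\cup\{x\}\qquad (S\in\mathcal S,\ x\in S).$$
There are polynomially many of them, and they are the minimal hypercuts of a hypergraph exactly when the rows are its minimal hyperpaths. This proves the claim for $A_c$. □
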